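# A cascade of transitions in the convergence of time-delayed opinion dynamics on sparse regular signed networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence rate and delay margin of signed opinion dynamics are usually estimated by placing the eigenvalues of the interaction matrix in a disk or an ellipse. We study what replaces this picture when each of $n$ individuals has $d$ contacts, with $1\ll d\ll\log n$. The network is any locally tree-like regular graph with unit interaction strengths. Its edges independently carry mutual trust, mutual mistrust or trust/mistrust, the first two being equally likely. We prove that the rescaled spectrum is confined to the union of the ellipse and an explicit outlier set. Eigenvalues approach every point of the outlier set on the outer boundary of this union. The outcome is an infinite cascade of transitions at the degrees $d\asymp(\log n)^{1/k}$. For independent signs and $d^k\ll\log n\ll d^{k+1}$, the spectral radius is asymptotic to $2\cos\frac{\pi}{k+2}/\sqrt d$. If also $k\ge2$, the delay margin is $\frac\pi2-(\pi\cos\frac{\pi}{k+2}+o(1))/\sqrt d$. When $d$ grows more slowly than every positive power of $\log n$, the convex hull of the rescaled spectrum tends to a square that does not depend on the proportions in the mixture.

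## I. INTRODUCTION

Linear averaging [1] and its extension to antagonistic relations [2] are basic models of opinion formation. With a common time delay, their behavior is decided by the extreme eigenvalues of the interaction matrix. These eigenvalues fix the largest tolerable delay [3] and determine whether a small delay accelerates convergence [4].

Yao and Li [5] asked how these quantities depend on population size, connectivity and interaction types. For dense random networks they estimated the extreme eigenvalues from the circular and elliptic laws, and concluded that diverse interaction types benefit convergence. In a sparse network, however, a few atypical neighborhoods can produce slow modes that a law for the bulk of the spectrum does not detect.

Existing results leave this effect undetermined on regular networks of sublogarithmic degree. Han [6] proved confinement to the ellipse for regular graphs of at least polylogarithmic degree. Han and Song [7] proved the elliptic law for arbitrarily slowly growing degree and entries with bounded densities, but a limiting distribution does not locate outliers. Valigi et al. [8] studied outliers for the sign distribution used here. They applied a nonrigorous defect expansion around hubs, which a regular graph does not have. For symmetric matrices, Erdős–Rényi graphs have an outlier transition at degree of order $\log n$ [9], whereas random symmetric signings of locally tree-like regular graphs have norm close to $2\sqrt{d-1}$ [10].

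We consider three problems for degrees $1\ll d\ll\log n$.

(I). When does the disk or ellipse still contain all eigenvalues?

(II). When it does not, where are the extreme eigenvalues?

(III). How much benefit does a mixture of interaction types retain?

For the model of Section II (regular networks, unit strengths, bilateral types and zero mean interaction), our contributions are as follows.

- We identify an outlier set which, together with the ellipse, confines the spectrum. Its points on the outer boundary attract eigenvalues. This includes the transition windows $\log n\asymp d^k$ (see Theorems 1–2 and Corollary 1).
- We evaluate the resulting cascade. For independent signs, the disk contains the spectrum exactly when $d\gg\sqrt{\log n}$, and the rescaled spectral radius climbs through the values $2\cos\frac{\pi}{k+2}$ (see Theorem 3 and Remark 2).
- Wherever the outlier set controls the spectral edge, we obtain the convergence rates and the delay margin to the first order at which interaction types matter. At the end of the cascade, the advantage of a mixture vanishes to this order (see Theorems 4–5 and Remark 3).

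The main difficulty is the existence of outliers. The matrix is not normal, so a localized approximate eigenvector need not correspond to any eigenvalue. We overcome this with Cartan's theorem on zero-free holomorphic functions, applied to a linearly dependent family of characteristic polynomials.

Section II gives the model and basic lemmas. Section III contains the main results, Section IV gives examples, and Section V concludes.

**Table 1: notations**

| Symbols | Definitions |
|---|---|
| $q$ | $d-1$ |
| $\rho(A)$, $\Vert A\Vert$, $\Vert A\Vert_F$ | spectral radius, operator norm, Frobenius norm |
| $\operatorname{spec}A$, $\operatorname{conv}$ | set of eigenvalues, convex hull |
| $\Diamond$ | the square $\{z:\lvert\operatorname{Re}z\rvert+\lvert\operatorname{Im}z\rvert\le1\}$ |
| $\lambda_k$ | $2\cos\frac{\pi}{k+2}$, with $\lambda_\infty=2$ |
| w.h.p. | with probability tending to one as $n\to\infty$ |

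Random quantities converge in probability, and sets converge in Hausdorff distance.

## II. PRELIMINARIES AND MODEL FORMULATION

### A. Signed networks

Let $\mathcal G=\mathcal G_n$ be a simple $d$-regular graph with $n$ vertices. The following assumption holds throughout.

**Assumption 1.** We have $d\to\infty$ and $d=o(\log n)$. Every ball of radius $r=r_n$ induces at most one cycle, where $r/(\log\log n)^2\to\infty$.

A uniformly random $d$-regular graph has the last property w.h.p. with $r=\lfloor\sqrt{\log n}\rfloor$. Indeed, the usual subgraph count [11] bounds the failure probability by $d^{O(r)}/n$.

Fix $\zeta\in(-1,1)$. Each edge $\{u,v\}$ independently receives signs $(s_{uv},s_{vu})$, with probabilities
$$P_{+/+}=P_{-/-}=\frac{1+\zeta}4,\qquad P_{+/-}=\frac{1-\zeta}2 .$$
The two orientations of a trust/mistrust edge are equally likely. All other entries of $S=[s_{uv}]$ are zero. When $\zeta=0$, all nonzero entries are independent fair signs. Put
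$$W=S/d,\qquad X=S/\sqrt q .$$
The *reciprocity* $\chi_{uv}=s_{uv}s_{vu}$ has mean $\zeta$. For $u<v$, set $\xi_{uv}=\xi_{vu}=s_{uv}$. The variables $\xi$ are independent fair signs, one per edge, and are independent of $\chi$.

For a directed edge $e=(u,v)$, write $\bar e=(v,u)$. Write $e\to e'$ if $e'=(v,w)$ with $w\ne u$. Define
$$(Tf)(e)=\frac1q\sum_{e':\,e\to e'}f(e'),\qquad \alpha=T\chi .$$
Thus $T$ is the transition operator of the nonbacktracking random walk $e_0,e_1,\dots$. Expectation over this walk is denoted by $\mathbf E_{e_0}$.

**Definition 1.** For an integer $k\ge1$ and $b\in(0,\infty]$, *regime $(k,b)$* means
$$\log n/d^k\to b,\qquad \log n/d^{k+1}\to0 .$$
Regime $(k,\infty)$ is called *step $k$*. A regime with $b<\infty$, which requires $k\ge2$, is a *window*. *Step $\infty$* means that $\log n/d^k\to\infty$ for every $k$.

Every sequence satisfying Assumption 1 has a subsequence in one of these cases.

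### B. Opinion dynamics on signed networks

Following [5], the discrete-time and continuous-time systems are
$$\mathbf x(t+1)=W\mathbf x(t-\tau_d),\tag{1}$$
$$\dot{\mathbf x}(t)=(W-I)\,\mathbf x(t-\tau_c).\tag{2}$$
The convergence rate of (1) is
$$R_{\tau_d}=-\frac{\log\rho(W)}{\tau_d+1}.\tag{3}$$
The characteristic roots of (2) solve $se^{s\tau_c}=\mu-1$ with $\mu\in\operatorname{spec}W$. Its convergence rate is $R_{\tau_c}=-\max\operatorname{Re}s$. If $\rho(W)<1$, system (2) is exponentially stable exactly when $\tau_c$ is below the delay margin [4, 5]
$$\tau_c^*=\min_{\mu\in\operatorname{spec}W}\frac{\pi/2-|\arg(1-\mu)|}{|1-\mu|}.\tag{4}$$

### C. Local patterns and the outlier set

Let $\mathcal E$ be the closed filled ellipse centered at zero with real half-axis $1+\zeta$ and imaginary half-axis $1-\zeta$. The segment $J$ joining $\pm2\sqrt\zeta$ lies in its interior. Let $\gamma$ be the holomorphic solution on $\mathbb C\setminus J$ of
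$$\gamma(z)=\frac1{z-\zeta\gamma(z)},\qquad \gamma(\infty)=0 .$$
Then $|\gamma(z)|<1$ exactly when $z\notin\mathcal E$. For $a\in[-1,1]$, put
$$\mathcal I(a)=\frac{1+a}2\log\frac{1+a}{1+\zeta}+\frac{1-a}2\log\frac{1-a}{1-\zeta}.$$

**Definition 2.** A *pattern* $\omega$ of depth 1 is a number $a\in[-1,1]$. Its field is $H_\omega=a\gamma$ and its cost is $\mathcal I(a)$.

A pattern of depth $j+1$ is a finite list $(p_i,\chi_i,\omega_i)_i$, where $(p_i)$ is a probability vector, $\chi_i=\pm1$, and each $\omega_i$ has depth $j$. Its field and cost are
$$H_\omega(z)=\sum_i\frac{p_i\chi_i}{z-H_{\omega_i}(z)},\qquad \mathcal I(\omega)=\sum_ip_i\,\mathcal I(\omega_i).$$
Fields are meromorphic on $\mathbb C\setminus J$. The *outlier set* is
$$\mathcal O_{k,b}=\{z\notin J:\ H_\omega(z)=z\text{ for some $\omega$ of depth $k$ with }\mathcal I(\omega)\le b\}.$$
It may overlap the ellipse. We write $\Sigma_{k,b}=\mathcal E\cup\mathcal O_{k,b}$.

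A pattern describes a neighborhood in which a fraction $p_i$ of the contacts have reciprocity $\chi_i$ and neighborhood $\omega_i$.

Replacing each bottom-level number $a$ by the list $(\frac{1\pm a}2,\pm1,\zeta)$ preserves the field, increases the depth by one and makes the cost zero. Hence
$$\mathcal O_{j,\infty}\subset\mathcal O_{k,b}\qquad(j<k).\tag{5}$$
The outlier set is invariant under $z\mapsto-z$ and $z\mapsto\bar z$. Replacing $\zeta$ by $-\zeta$ multiplies it by $\mathrm i$, as one sees by negating all the signs $\chi_i$ and numbers $a$ in a pattern.

**Lemma 1.** The set $\Sigma_{k,b}$ is compact. For each $z_0\notin\Sigma_{k,b}$, there are $c>0$ and a closed disk $D$ centered at $z_0$ and disjoint from $\mathcal E$ such that
$$|z-H_\omega(z)|\ge c\qquad(z\in D)$$
whenever $\omega$ has depth less than $k$, or has depth $k$ and cost at most $b+c$.

*Proof.* Let $C_j(z)\subset\mathbb C\times\mathbb R$ consist of the pairs $(H_\omega(z),\mathcal I(\omega))$ of depth $j$. The set $C_1(z)$ is compact and continuous in $z$. Suppose the same holds for $C_j$ near $z_0$, where $j<k$. By (5), its first coordinates stay away from $z$ there. Therefore
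$$C_{j+1}(z)=\operatorname{conv}\{(\pm(z-h)^{-1},\kappa):(h,\kappa)\in C_j(z)\}$$
is also compact and continuous near $z_0$. Since $C_k(z_0)$ contains no pair $(z_0,\kappa)$ with $\kappa\le b$, the bound follows.

In particular, $\Sigma_{k,b}$ is closed. It is bounded because, by induction, $|H_\omega(z)|\le1$ for $|z|\ge2$. ∎

### D. Basic lemmas

The next lemma is a form of the weighted Ihara–Bass identity [12, 13]. Equation (6) is the cavity recursion, as used in [8].

**Lemma 2.** Let $Y$ be a matrix supported on the edges of $\mathcal G$, and let $z\in\operatorname{spec}Y$. Suppose nonzero numbers $g_{uv}$ satisfy
$$\frac1{g_{uv}}=z-\sum_{w\sim v,\,w\ne u}Y_{vw}Y_{wv}g_{vw}\tag{6}$$
and $g_{uv}g_{vu}Y_{uv}Y_{vu}\ne1$ on every directed edge. Then 1 is an eigenvalue of the matrix $B_{ee'}=Y_{e'}g_{e'}\mathbf 1_{e\to e'}$.

*Proof.* Let $Y\psi=z\psi$ with $\psi\ne0$, and put $F_{uv}=\psi_v/g_{uv}-Y_{vu}\psi_u$. By (6),
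$$(BF)_{uv}=z\psi_v-Y_{vu}\psi_u-(z-1/g_{uv})\psi_v=F_{uv}.$$
If $F=0$, then $\psi_v=g_{uv}g_{vu}Y_{uv}Y_{vu}\psi_v$ on every edge, which forces $\psi=0$. ∎

The following estimate adapts the walk counting of [10, 14] to nonconstant weights.

**Lemma 3.** Fix $M,K\ge1$ and $\beta>0$. Let $y_e\in\mathbb C$ and $f$ be deterministic, with $|y_e|\le f(e)=f(\bar e)\le M$ and
$$\mathbf E_{e_0}\prod_{i=1}^jf(e_i)^2\le K^2\beta^{2j}\qquad\text{for all }e_0,j.\tag{7}$$
Put $B_{ee'}=q^{-1/2}\xi_{e'}y_{e'}\mathbf 1_{e\to e'}$ and $\ell=\lceil\log^2n\rceil$. Uniformly in $y$ and $f$,
$$\mathbb E\|B^\ell\|_F^2\le\beta^{2\ell}e^{o(\ell)}.$$

*Proof.* Expand the norm and average over $\xi$. There are $nd=e^{o(\ell)}$ starting edges, so fix one. The surviving terms are pairs of nonbacktracking walks of length $\ell$ that continue this edge and together use every edge an even number of times. Each step has weight at most $f/\sqrt q$. The graph $\Gamma$ traced by the pair is connected and has at most $\ell$ edges.

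**Step 1: $\Gamma$ has few cycles.** Take a nonisolated vertex, and let $m_j$ count the edges induced by its ball of radius $j$ in $\Gamma$. Since $m_1\ge1$ and $m_r\le\ell$, some $1\le j<r$ satisfies $m_{j+1}\le\ell^{1/(r-1)}m_j$. By Assumption 1, this ball has at least $m_j$ vertices. Deleting them removes at most $m_{j+1}$ edges.

Repeating this in the remaining graph gives $|E(\Gamma)|\le\ell^{1/(r-1)}|V(\Gamma)|$. Thus $O(1+\ell\log\ell/r)$ edges lie outside any spanning tree.

**Step 2: Decomposition.** Follow the first walk and then the second. Call a step *fresh* if it reaches a new vertex. The fresh steps form a spanning tree. A maximal run of fresh steps either ends a walk or is followed by the first use of an edge outside that tree.

We can therefore cut the walks into at most $N=O(1+\ell\log\ell/r)$ pieces. Each piece is either a fresh run or a sequence of at most $r$ nonfresh steps. There are at most $(2\ell+1)^N$ choices for the kinds and lengths of the pieces.

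**Step 3: Summation.** Every fresh edge is used at least twice. Assign the weight $f^2/q$ of two uses to its fresh step. Bound each remaining use of any edge by $M/\sqrt q\le\beta$.

Given the preceding pieces, the total weight of a fresh piece of length $j$ is at most $K^2\beta^{2j}$, by (7). A nonfresh piece has at most $2\ell+1$ possible endpoints. At most three nonbacktracking walks of its length reach a given endpoint: such a walk avoids the only available cycle or follows it in one of two directions.

The sum is consequently at most $\beta^{2\ell}[3K^2(2\ell+1)^2]^N$. Assumption 1 gives $N\log\ell=o(\ell)$. ∎

The next bound is the counterpart of the square numerical range of the random sign chain [15].

**Lemma 4.** For every $\eta>0$, w.h.p. $\operatorname{spec}X\subset(2+\eta)\Diamond$ and $\|X\|\le3$.

*Proof.* The Hermitian matrices $Y_\pm=\frac12[(1\mp\mathrm i)X+(1\pm\mathrm i)X^\top]$ have edge entries $q^{-1/2}\xi_ey_e$, where $|y_e|=1$ and $y$ depends only on $\chi$. Condition on $\chi$ and use Lemma 3 with $f=K=\beta=1$. By Markov's inequality, its matrix $B$ has $\rho(B)\le1+o(1)$.

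An eigenvalue of $Y_\pm$ outside $[-2,2]$ equals $g+1/g$ for a real $g$ with $0<|g|<1$. This constant $g$ solves (6), so $1/g\in\operatorname{spec}B$ by Lemma 2. Hence $\|Y_\pm\|\le2+o(1)$.

A unit eigenvector $\psi$ of $X$ with eigenvalue $z$ satisfies $\psi^*Y_\pm\psi=\operatorname{Re}z\pm\operatorname{Im}z$. Also, $X=\frac12[(1+\mathrm i)Y_++(1-\mathrm i)Y_-]$. Both claims follow. ∎

**Lemma 5.** For each fixed $j\ge1$, w.h.p.
$$\max_e\,\big(T^j\mathcal I(\alpha)\big)(e)\le\frac{\log n}{q^{j+1}}+O\Big(\frac{\log d}d\Big).$$

*Proof.* Fix $e=(u,v)$. At most one edge of the ball of radius $j+1$ around $v$ lies outside a breadth-first tree. Discard the at most two branches at $v$ that contain its endpoints. Since $\mathcal I$ is bounded, these branches contribute $O(1/q)$.

The remaining variables $\alpha(e_j)$, at most $q^j$ in number, are independent averages of $q$ reciprocities. The binomial bound $\Pr(\alpha=a)\le e^{-q\mathcal I(a)}$ gives $\mathbb Ee^{q\mathcal I(\alpha)}\le d$. Hence $q\sum\mathcal I(\alpha(e_j))$ exceeds $q^j\log d+\log(nd^2)$ with probability at most $1/(nd^2)$. Take a union bound over the $nd$ choices of $e$. ∎

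**Lemma 6** (Cartan [16]; see also [17]). Let $(f_1^{(n)},\dots,f_p^{(n)})$ be a sequence of $p$-tuples of zero-free holomorphic functions on the unit disk, with $\sum_jf_j^{(n)}=0$. Along a subsequence, there are a set $\mathcal C\subset\{1,\dots,p\}$ and an index $j_0\in\mathcal C$ with the following property. The ratios $f_j^{(n)}/f_{j_0}^{(n)}$, $j\in\mathcal C$, are locally uniformly bounded, and their sum tends to zero locally uniformly.

One of these ratios equals 1. By Montel's theorem, another therefore has a subsequential holomorphic limit that is not identically zero. The Riemann mapping theorem extends this conclusion to any bounded simply connected domain.

## III. MAIN RESULTS

### A. Confinement of the eigenvalues

**Theorem 1.** In regime $(k,b)$, for every $\eta>0$, w.h.p. all eigenvalues of $X$ lie within distance $\eta$ of $\Sigma_{k,b}$.

*Proof.* By Lemma 4 and compactness, it suffices to find, for each $z_0\notin\Sigma_{k,b}$, a neighborhood that w.h.p. contains no eigenvalue. Take $D$ and $c$ from Lemma 1. Put $M=\max(2,2/c)$, and write $|h|_D=\sup_D|h|$.

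Let $\delta=|\alpha-\zeta|$. Pinsker's inequality gives $\delta^2\le2\mathcal I(\alpha)$. By Lemma 5, we may condition on reciprocities for which
$$T^k\delta\le\eta_n\to0,\qquad T^{k-1}\mathcal I(\alpha)\le b+c\tag{8}$$
on all directed edges, with $\eta_n$ deterministic. The second condition is vacuous when $b=\infty$.

**Step 1: Products along walks.** Put $\beta_0=|\gamma|_D$ and choose $\beta_0<\beta_1<\beta<1$. For a constant $\kappa>0$ to be chosen, call a function $f$ on directed edges *tame* if
$$0\le f\le M,\qquad T^{k+1}(f-\beta_0)_+\le3\kappa .$$
For $i>k$, a tame function exceeds $\beta_1$ at $e_i$ with probability at most $3\kappa/(\beta_1-\beta_0)$. Thus any tame $f_1,\dots,f_L$ satisfy
$$\mathbf E_{e_0}\prod_{i=1}^Lf_i(e_i)^2\le M^{2k}\beta_1^{2(L-k)}+\frac{3\kappa LM^{2L}}{\beta_1-\beta_0}.$$
Choose $L>k$ large, and then $\kappa\le M^{-2k}$ small, so that the right side is at most $\beta^{2L}$. With $K=(M/\beta)^L$, the Markov property gives
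$$\mathbf E_{e_0}\prod_{i=1}^jf_i(e_i)^2\le K^2\beta^{2j}\tag{9}$$
for all $j$ and all tame functions $f_i$.

**Step 2: Iteration of the cavity equation.** On $D$, define
$$g^0=\gamma,\qquad g^{t+1}=\frac1{z-T(\chi g^t)}.$$
For $1\le j\le k$, the function $T(\chi g^{j-1})(e)$ is the field of a pattern of depth $j$ and cost $(T^{j-1}\mathcal I(\alpha))(e)$. Lemma 1 and (8) give
$$|z-T(\chi g^{j-1})|\ge2/M\quad\text{on }D\qquad(1\le j\le k).\tag{10}$$
We claim that, for large $n$ and all $t$,
$$|g^t|_D\le M,\qquad T^k|g^t-\gamma|_D\le\kappa.\tag{11}$$
This holds for $t=0$. Suppose it holds up to $t$, so that $|g^s|_D$ is tame for $s\le t$.

If $t<k$, the first bound at $t+1$ follows from (10). Otherwise, apply the inequality $|g^{s+1}-g^{j+1}|_D\le M^2\,T|g^s-g^j|_D$ a total of $k-1$ times:
$$T|g^t-g^{k-1}|_D\le M^{2k-2}\,T^k|g^{t-k+1}-\gamma|_D\le1/M.$$
Together with (10) for $j=k$, this gives $|g^{t+1}|_D\le M$.

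For the second bound, use the identity
$$g^{s+1}-\gamma=g^{s+1}\gamma\,\big[T(\chi(g^s-\gamma))+(\alpha-\zeta)\gamma\big].$$
Iterating it, and using $|\gamma|_D\le1$, yields
$$|g^{t+1}-\gamma|_D(e_0)\le\sum_{j=0}^t\mathbf E_{e_0}\Big[\delta(e_j)\prod_{i=0}^j|g^{t+1-i}|_D(e_i)\Big].$$
A term with $j<k$ is at most $M^kT^j\delta(e_0)$. For $j\ge k$, bound the factor $i=0$ and the last $k$ factors by $M$, and condition on the walk up to time $j-k$. By (8), (9) and Cauchy–Schwarz, this term is at most $M^{k+1}K\beta^{j-k}\eta_n$. Consequently,
$$T^k|g^{t+1}-\gamma|_D\le M^{k+1}\Big(k+\frac K{1-\beta}\Big)\eta_n\le\kappa,$$
which proves (11).

**Step 3: A fixed point.** The function $\max(|g^{t+1}|_D,|g^t|_D)$ is tame, and
$$|g^{t+1}-g^t|_D\le|g^{t+1}|_D\,|g^t|_D\;T|g^t-g^{t-1}|_D .$$
By (9), the left side is $O(\beta^{2t})$. The limit $g$ is holomorphic inside $D$, satisfies the bounds (11), and solves (6) for $Y=X$. It depends only on $\chi$.

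If $e\to e'$, the sums in (6) for $e$ and $\bar e'$ differ by the exchange of one term. Hence $|g_{\bar e'}|_D\le|g_e|_D+2M^3/q$. It follows that the symmetric function
$$f(e)=\max(|g_e|_D,|g_{\bar e}|_D)$$
satisfies $T^{k+1}(f-\beta_0)_+\le2\kappa+2M^3/q$. For large $n$ it is tame, and so it satisfies (7).

**Step 4: Averaging over the remaining signs.** Let $B(z)_{ee'}=X_{e'}g_{e'}(z)\mathbf 1_{e\to e'}$. Lemma 3 gives $\mathbb E\|B(z)^\ell\|_F^2\to0$ uniformly on $D$.

The function $\|B(z)^\ell\|_F^2$ is subharmonic. Its supremum on the concentric disk of half the radius is therefore at most a constant times its integral over $D$. Thus, w.h.p., $\rho(B(z))<1$ throughout the smaller disk. Since $|g_{uv}g_{vu}X_{uv}X_{vu}|\le M^2/q<1$, Lemma 2 excludes eigenvalues there. ∎

### B. Existence of outliers

**Theorem 2.** Assume regime $(k,b)$, or assume step $\infty$ and take any $k$ with $b=\infty$. Let $U\subset\mathbb C\setminus J$ be a connected open set meeting both $\mathcal O_{k,b}$ and $\{|z|>4\}$. Then w.h.p. $X$ has an eigenvalue in $U$.

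*Proof.* Replace $U$ by a thin neighborhood of a simple polygonal arc joining the two sets. We may thus assume that $U$ is bounded and simply connected.

Choose a pattern $\omega$ of depth $k$ and cost at most $b$ such that $z-H_\omega$ has a zero in $U$. If $k=1$, rewrite $\omega$ with depth 2 and all bottom-level numbers equal to $\zeta$, as in the derivation of (5).

By Hurwitz's theorem, there is $\theta\in(0,1)$ such that
$$\Psi(z)=\frac{z-\theta H_\omega(z)}{\gamma(z)}$$
has a zero in $U$. The function $\Psi$ is nonconstant, so $\Psi(U)$ contains an interval $[-\nu,\nu]$ with $0<\nu<1-\theta$.

Suppose that, along a subsequence, $U$ contains no eigenvalue with probability at least $p_0>0$. Fix $m$ with $(3/4)^m<p_0/2$, and put $\nu_i=4^{-i}\nu$ for $1\le i\le m$.

**Step 1: Many disjoint trees.** Let $h=\lfloor\log\log n\rfloor$. If the ball of radius $h$ around a vertex contains a cycle, move $h+1$ steps away from that cycle. By Assumption 1, the ball of radius $h$ around the resulting vertex is a tree.

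Every vertex is therefore within distance $2h+1$ of the center of a tree ball. A greedy choice gives $n/d^{O(h)}=n^{1-o(1)}$ disjoint tree balls of radius $h$. Divide them into $m$ groups of size $N=n^{1-o(1)}$. Independently choose a uniform ball in each group, and call its center $o_i$.

**Step 2: Planting the pattern.** Giving a vertex of a rooted ball the label $\omega'$ has the following meaning.

- If $\omega'=(p_j,\chi_j,\omega_j)_j$, split its children deterministically in proportions $p_j$, up to rounding. Set the reciprocity of the edges to group $j$ equal to $\chi_j$, and give those children the label $\omega_j$.
- If $\omega'=a$, draw the reciprocities of the edges to its children independently with mean $a$.

At $o_i$, apply the first rule with $\omega$ to $\lfloor\theta d\rfloor$ children. Among the other children, choose blocks of sizes $\lfloor\nu_id\rfloor$ and $\lfloor2\nu_id\rfloor$. Give their edges the reciprocities $\sigma_i$ and $\sigma_i'$, respectively. Give the remaining edges at $o_i$ alternating reciprocities.

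For every child $w$ of $o_i$, set $s_{wo_i}=1$ and $s_{o_iw}=\chi_{o_iw}$. All variables not mentioned retain their original law.

Using the same randomness for every $\sigma=(\sigma_i,\sigma_i')_{i\le m}\in\{\pm1\}^{2m}$ gives $4^m$ matrices $X^\sigma$. The pair $(\sigma_i,\sigma_i')$ enters only row $o_i$, and it enters that row affinely. Therefore
$$\Delta_\sigma(z)=\det(zI-X^\sigma)\quad\text{span a space of dimension at most }3^m.\tag{12}$$

**Step 3: Planting barely changes the law.** Fix $\sigma$. Let $\Lambda$ be the density of the planted law on one ball relative to its original law.

The edges with prescribed reciprocities contribute $O(d^{\max(k-1,1)})=o(\log n)$ to $\log\Lambda$. The bottom layer contributes zero if $k=1$. If $k\ge2$, it contributes $(\theta\,\mathcal I(\omega)+o(1))d^k$ under the planted law, by the law of large numbers. Since $\theta<1$ and $\mathcal I(\omega)\le b$, there is $c>0$ such that $\Lambda\le n^{1-c}$ w.h.p. under that law.

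Under the original law, $\Lambda\mathbf 1_{\Lambda\le n^{1-c}}$ thus has mean $1-o(1)$ and variance at most $n^{1-c}$. Planting in a uniform ball of one group has density $N^{-1}\sum_j\Lambda_j$, with independent terms. Hence
$$\mathbb E\Big|N^{-1}\sum_j\Lambda_j-1\Big|\le o(1)+\sqrt{n^{1-c}/N}\to0 .$$
The groups are independent, so the laws of $X^\sigma$ and $X$ differ by $o(1)$ in total variation.

In particular, w.h.p. $\|X^\sigma\|\le3$ for all $\sigma$. Moreover, the expected fraction of $\sigma$ for which $\Delta_\sigma$ is zero-free on $U$ is at least $p_0-o(1)$. With probability at least $p_0/3$, this fraction exceeds $p_0/2$. In that event, more than $3^m$ of the polynomials are zero-free on $U$.

**Step 4: The determinants far from the spectrum.** Fix $|z|>4$. Delete the rows and columns $o_1,\dots,o_m$ from $X^\sigma$ to obtain $X'$, which does not depend on $\sigma$. The Schur complement formula gives
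$$\frac{\Delta_\sigma(z)}{\det(zI-X')}=\det\Big(zI_m-\big[\mathbf r_i(zI-X')^{-1}\mathbf c_j\big]_{i,j}\Big),$$
where $\mathbf r_i$ and $\mathbf c_j$ are the deleted rows and columns.

Expand the resolvent in powers of $1/z$. Up to an error $O((3/4)^h)$, the off-diagonal entries vanish and each diagonal entry can be computed within its tree ball. There it equals $q^{-1}\sum_w\chi_{o_iw}g_{o_iw}$, where $g$ solves (6) on the tree and equals $1/z$ at the leaves.

All these values of $g$, as well as $\gamma$ and the functions $1/(z-H_{\omega'})$, have modulus at most $1/3$. In an unmodified subtree, the identity in Step 2 of the proof of Theorem 1 gives
$$\mathbb E|g_{\rm parent}-\gamma|\le\tfrac19\big(\mathbb E|g_{\rm child}-\gamma|+q^{-1/2}\big).$$
Thus $g\to\gamma$ in mean at the top of each unmodified subtree. Induction through the finitely many labeled layers shows that $g\to1/(z-H_{\omega'})$ in mean, uniformly over vertices labeled $\omega'$. Consequently,
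$$\frac{\Delta_\sigma(z)}{\det(zI-X')}\to\gamma(z)^m\prod_{i=1}^m\big(\Psi(z)-t_i(\sigma)\big),\qquad t_i(\sigma)=\nu_i(\sigma_i+2\sigma_i').\tag{13}$$

**Step 5: Contradiction.** By Steps 3–4 and a diagonal argument, choose a sequence of realizations with two properties. More than $3^m$ of the polynomials are zero-free on $U$, and (13) holds on a countable dense subset of $U\cap\{|z|>4\}$.

By (12), some of the zero-free polynomials satisfy $\sum_\sigma c_\sigma\Delta_\sigma=0$ with all $c_\sigma\ne0$. Pass to a subsequence on which the index set of this relation is fixed. Lemma 6 gives $\sigma\ne\tilde\sigma$ such that, along a further subsequence,
$$\frac{c_\sigma\Delta_\sigma}{c_{\tilde\sigma}\Delta_{\tilde\sigma}}\to\phi\quad\text{on }U,$$
where $\phi$ is holomorphic and not identically zero.

Evaluate at a point of the dense subset where $\phi$ and the limits (13) are nonzero. This shows that $c_\sigma/c_{\tilde\sigma}$ has a finite nonzero limit $c_*$. By the identity theorem,
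$$\phi=c_*\prod_{i=1}^m\frac{\Psi-t_i(\sigma)}{\Psi-t_i(\tilde\sigma)}\qquad\text{on }U.$$
The $4m$ numbers $\pm\nu_i,\pm3\nu_i$ are distinct, and $\Psi$ takes each of them in $U$. Since $\sigma\ne\tilde\sigma$, the right side has a pole in $U$. This is a contradiction. ∎

The *outer boundary* of a compact set is the boundary of the unbounded component of its complement.

**Corollary 1.** In regime $(k,b)$, the following statements hold.

(1). If $z_0\in\mathcal O_{k,b}$ lies on the outer boundary of $\Sigma_{k,b}$, then $\operatorname{dist}(z_0,\operatorname{spec}X)\to0$.

(2). Let $\varphi$ be the modulus or a nonzero real-linear function. If its maximum on $\Sigma_{k,b}$ is attained in $\mathcal O_{k,b}$, then $\max_{\operatorname{spec}X}\varphi\to\max_{\Sigma_{k,b}}\varphi$.

(3). If $\mathcal E\subset\operatorname{conv}\mathcal O_{k,b}$, then $\operatorname{conv}\operatorname{spec}X\to\operatorname{conv}\Sigma_{k,b}$.

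*Proof.* A small disk around $z_0$ avoids $J$ and meets the unbounded component of $\mathbb C\setminus\Sigma_{k,b}$. Join it to the point 5 by a path in that component. Apply Theorem 2 to the union of the disk and a thin neighborhood of the path. Theorem 1 excludes eigenvalues near the path, which proves (1).

A maximizer in (2) lies on the outer boundary, so (1) and Theorem 1 apply. Under the hypothesis of (3), statement (2) applies in every direction, and the support functions converge. ∎

**Remark 1.** We do not prove that eigenvalues fill the ellipse. The elliptic law of [7] does not cover signs. In directions where $\mathcal E$ extends beyond the outlier set, we do not claim that the bound of Theorem 1 is attained.

### C. The cascade

For real $x\ge1+\zeta$, define
$$\Phi_0(x)=\frac1{\gamma(x)},\qquad \Phi_{j+1}(x)=x-\frac1{\Phi_j(x)}.$$
Put
$$a_k(\zeta)=\inf\{x\ge1+\zeta:\Phi_1(x),\dots,\Phi_k(x)>0\},\qquad \zeta_k=2\cos\frac{\pi}{2k+1}-1 .$$

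**Theorem 3.**

(1). Let $\zeta=0$. On step $k\ge1$,
$$\rho(X)\to\lambda_k=2\cos\frac{\pi}{k+2}.$$
If $k\ge2$, then also $\operatorname{conv}\operatorname{spec}X\to\lambda_k\Diamond$.

(2). For general $\zeta$, on step $k$,
$$\begin{aligned}\max\operatorname{Re}\operatorname{spec}X&\to a_k(\zeta)&&\text{if }\zeta\le\zeta_k,\\ \max\operatorname{Im}\operatorname{spec}X&\to a_k(-\zeta)&&\text{if }-\zeta\le\zeta_k,\\ \rho(X)&\to a_k(|\zeta|)&&\text{if }|\zeta|\le\zeta_k.\end{aligned}$$

(3). For each $\zeta$ there is $k_0$ such that $\operatorname{conv}\operatorname{spec}X\to\operatorname{conv}\Sigma_{k,b}$ in every regime $(k,b)$ with $k\ge k_0$.

(4). On step $\infty$, $\operatorname{conv}\operatorname{spec}X\to2\Diamond$ for every $\zeta\in(-1,1)$.

*Proof.* **Step 1: The extremal pattern.** The pattern of depth $j$ with all reciprocities $+1$ satisfies $x-H_\omega(x)=\Phi_j(x)$. Each $\Phi_j$ is continuous and increasing wherever its predecessors are positive.

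At $x=1+\zeta=2\cos\vartheta$, we have $\Phi_0=1$ and
$$\Phi_j=\frac{\cos((j+\frac12)\vartheta)}{\cos((j-\frac12)\vartheta)}.$$
Thus $\Phi_1,\dots,\Phi_k$ are all positive there exactly when $\zeta>\zeta_k$. If $\zeta\le\zeta_k$, continuity shows that one of them vanishes at $a_k(\zeta)$. Hence $a_k(\zeta)\in\mathcal O_{k,\infty}$ in that case.

For $\zeta=0$, we have $\Phi_0(x)=x$ and
$$\Phi_j(2\cos\vartheta)=\frac{\sin((j+2)\vartheta)}{\sin((j+1)\vartheta)},$$
so $a_k(0)=\lambda_k$. In general, $\Phi_1(x)<x$ and $\Phi_j(2)\ge1$. Comparison with the recursion started at $x$ gives
$$\lambda_{k-1}\le a_k(\zeta)\le2.\tag{14}$$

**Step 2: Bounds for all patterns.** Let $x=\operatorname{Re}z>a_k(\zeta)$ and $t=\operatorname{Re}\gamma(z)$. Since $x=t(|\gamma(z)|^{-2}+\zeta)$ and $|\gamma(z)|<1$, we have $0<t<1$ and $x\le1/t+\zeta t$. The last function decreases on $(0,1]$, so $t\le\gamma(x)$. Induction on the depth $j\le k$ now gives
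$$\operatorname{Re}(z-H_\omega(z))\ge\Phi_j(x)>0 .$$
Therefore $\operatorname{Re}z\le a_k(\zeta)$ on $\Sigma_{k,\infty}$.

Similarly, let $x=|z|>a_k(|\zeta|)$. The inequality $x\le|\gamma(z)|^{-1}+|\zeta||\gamma(z)|$ bounds $|\gamma(z)|$ by the value $\gamma(x)$ for the parameter $|\zeta|$. The same induction for moduli gives $|z-H_\omega(z)|>0$. Thus $|z|\le a_k(|\zeta|)$ on $\Sigma_{k,\infty}$.

Statement (2) follows from Step 1, the symmetries of the outlier set, and Corollary 1.

**Step 3: Independent signs.** Let $\zeta=0$. Since $\zeta_k\ge0$, statement (2) gives $\rho(X)\to\lambda_k$.

Put $\varphi(w)=\operatorname{Re}w+\operatorname{Im}w$. For $w\ne0$,
$$|\varphi(w)\varphi(1/w)|=\frac{|(\operatorname{Re}w)^2-(\operatorname{Im}w)^2|}{|w|^2}\le1 .$$
If $x=\varphi(z)>\lambda_k$, induction starting from $\gamma=1/z$ gives $\varphi(z-H_\omega(z))\ge\Phi_j(x)>0$ at each depth $j\le k$. By symmetry, $\mathcal O_{k,\infty}\subset\lambda_k\Diamond$. It contains all four corners by Step 1.

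For $k\ge2$, we have $\lambda_k\ge\sqrt2$, so this square contains the unit disk $\mathcal E$. Corollary 1 completes the proof of (1).

**Step 4: Large depth.** For large $k$, the points $\pm a_k(\zeta)$ and $\pm\mathrm i\,a_k(-\zeta)$ lie in $\mathcal O_{k,\infty}$. By (14), they tend to the corners of $2\Diamond$. The ellipse lies in the interior of that square, because $(1+\zeta)^2+(1-\zeta)^2<4$. Now (5) and Corollary 1 prove (3).

On step $\infty$, apply Theorem 2 to thin neighborhoods of the outward rays from these four points. Letting $k$ grow and using Lemma 4 gives eigenvalues approaching all four corners. Lemma 4 also gives the opposite inclusion, which proves (4). ∎

**Remark 2.** For $\zeta=0$, the spectrum lies asymptotically in the unit disk exactly when $d\gg\sqrt{\log n}$. Sufficiency is the case $k=1$ above. In a window $(2,b)$, choose $a>0$ with $\mathcal I(a)\le b$. The pattern $(1,+1,a)$ gives the point $\sqrt{1+a}\in\mathcal O_{2,b}$, so Theorem 2 produces an outlier. By (5), the same holds in all sparser regimes.

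For $\zeta\ne0$, the ellipse fails throughout our range of degrees, since $a_1(-|\zeta|)=(1+|\zeta|)^{-1/2}>1-|\zeta|$.

### D. Convergence rate of the discrete-time opinion dynamics

**Theorem 4.** On step $k$ with $|\zeta|\le\zeta_k$, the rate of system (1) is
$$R_{\tau_d}=\frac{\frac12\log d-\log a_k(|\zeta|)+o(1)}{\tau_d+1}.$$
For independent signs this applies to every $k\ge1$, with $a_k(0)=2\cos\frac{\pi}{k+2}$. On step $\infty$, it holds for every $\zeta$ with $a_k(|\zeta|)$ replaced by 2.

*Proof.* Insert $W=(\sqrt q/d)X$ and Theorem 3 into (3). ∎

### E. Delay margin and convergence rate of the continuous-time opinion dynamics

For a fixed delay $\tau_c\in[0,\pi/2)$ with $\tau_c\ne1/e$, let $s_0$ be a rightmost root of $se^{s\tau_c}=-1$. Put $c_0=-s_0/(1+s_0\tau_c)$.

**Theorem 5.** In each case where Corollary 1 or Theorem 3 gives $\operatorname{conv}\operatorname{spec}X\to\mathcal K$, system (2) satisfies
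$$\sqrt d\,\Big(\frac\pi2-\tau_c^*\Big)\to\max_{z\in\mathcal K}\Big(\frac\pi2|\operatorname{Re}z|+|\operatorname{Im}z|\Big),$$
$$\sqrt d\,\big(-\operatorname{Re}s_0-R_{\tau_c}\big)\to\max_{z\in\mathcal K}\operatorname{Re}(c_0z).$$
For independent signs on step $k\ge2$, and for every $\zeta$ on step $k=\infty$, this gives
$$\tau_c^*=\frac\pi2-\frac{\pi\lambda_k+o(1)}{2\sqrt d},\qquad R_{\tau_c}=-\operatorname{Re}s_0-\frac{\lambda_k\max(|\operatorname{Re}c_0|,|\operatorname{Im}c_0|)+o(1)}{\sqrt d}.$$

*Proof.* By Lemma 4, w.h.p. the eigenvalues of $W$ are $\mu=z/\sqrt d+O(d^{-3/2})$ with $z\in\operatorname{spec}X$ and $|z|\le3$. The expression minimized in (4) equals
$$\frac\pi2+\frac{\frac\pi2\operatorname{Re}z-|\operatorname{Im}z|}{\sqrt d}+O(1/d).$$
The first limit follows from the symmetry of $\mathcal K$.

The rightmost roots of $se^{s\tau_c}=-1$ are one simple real root when $\tau_c<1/e$, and a simple conjugate pair when $\tau_c>1/e$ (see [4]). Under the perturbation $\mu$, they move to $s_0+c_0\mu+O(|\mu|^2)$ and $\bar s_0+\bar c_0\mu+O(|\mu|^2)$. Roots in any fixed right half-plane stay bounded, so Rouché's theorem keeps all other roots a fixed distance to their left. Since $\operatorname{spec}X$ is invariant under conjugation, the second limit follows.

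For $\mathcal K=\lambda_k\Diamond$, both maxima are attained at corners. ∎

**Remark 3.** With only mutual interactions, $X$ is symmetric and the hull of its spectrum tends to $[-2,2]$. This follows from the proof of Lemma 4 and interlacing with a tree ball. With only trust/mistrust interactions, the limit is $\mathrm i[-2,2]$.

The square $2\Diamond$ is the convex hull of these two segments. Hence, on step $\infty$ and to the orders in Theorems 4–5, every mixture has the rate and margin of the worse of the two unmixed networks. For independent signs on step $k\ge2$, mixing multiplies the worse spectral radius and the worse corrections in Theorem 5 by $\cos\frac{\pi}{k+2}$. The benefit of diversity reported for dense networks in [5] thus disappears through infinitely many steps.

## IV. EXAMPLES

The values below are evaluations of the limiting formulas, not simulations. For independent signs, step $k$ is reached at populations of about $2^{d^k}$, so the higher steps are beyond direct simulation.

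**Example 1** (Independent signs). Theorems 3 and 5 give the following limits. The bound in the first row follows from Theorem 1 and the expansion of (4).

| Degree | $\lim\sqrt d\,\rho(W)$ | $\sqrt d\,(\pi/2-\tau_c^*)$, asymptotically |
|---|---|---|
| $(\log n)^{1/2}\ll d\ll\log n$ | $1$ | at most $\sqrt{1+\pi^2/4}\approx1.862$ |
| $(\log n)^{1/3}\ll d\ll(\log n)^{1/2}$ | $\sqrt2$ | $2.221$ |
| $(\log n)^{1/4}\ll d\ll(\log n)^{1/3}$ | $(1+\sqrt5)/2$ | $2.542$ |
| $(\log n)^{1/5}\ll d\ll(\log n)^{1/4}$ | $\sqrt3$ | $2.721$ |
| $1\ll d=(\log n)^{o(1)}$ | $2$ | $\pi$ |

**Example 2** (Three equally likely types). If $P_{+/+}=P_{-/-}=P_{+/-}=1/3$, then $\zeta=1/3$. The ellipse has half-axes $4/3$ and $2/3$. On step 1, the largest imaginary part of an eigenvalue of $X$ already tends to $\sqrt3/2$.

On step 2, the equation $\Phi_2=0$ becomes
$$(1+\zeta t)\big(1-(1-\zeta)t\big)=t,\qquad t=\gamma^2 .$$
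Solving it for $\zeta=\pm1/3$ shows that the largest real and imaginary parts tend to approximately $1.492$ and $1.366$.

## V. CONCLUSIONS

On locally tree-like regular networks of diverging sublogarithmic degree, rare arrangements of bilateral interaction types create outliers although all degrees and strengths are equal. Each time $\log n$ passes a further power of $d$, arrangements one layer deeper appear. We have located the outermost eigenvalues they produce and derived the resulting convergence rates and delay margins wherever they control the spectral edge.

Our results assume unit strengths, bilateral interactions and equal proportions of mutual trust and mutual mistrust. Extending the cascade to unequal proportions and random strengths is left for future work. So is showing, for sign entries, that eigenvalues reach the parts of the ellipse that extend beyond the outlier set.

## REFERENCES

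[1] M. H. DeGroot, Reaching a consensus, J. Am. Stat. Assoc. **69**, 118 (1974).

[2] C. Altafini, Consensus problems on networks with antagonistic interactions, IEEE Trans. Autom. Control **58**, 935 (2013).

[3] R. Olfati-Saber and R. M. Murray, Consensus problems in networks of agents with switching topology and time-delays, IEEE Trans. Autom. Control **49**, 1520 (2004).

[4] H. Moradian and S. S. Kia, On the positive effect of delay on the rate of convergence of a class of linear time-delayed systems, IEEE Trans. Autom. Control **65** (2020).

[5] L. Yao and A. Li, Convergence of time-delayed opinion dynamics with complex interaction types, arXiv:2501.12219.

[6] Y. Han, Outliers and bounded rank perturbation for non-Hermitian random band matrices, arXiv:2408.00567.

[7] Y. Han and Z. Song, A new second-moment method for spectral measures of inhomogeneous non-Hermitian random matrices, arXiv:2611.25547.

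[8] P. Valigi, J. W. Baron, I. Neri, G. Biroli, and C. Cammarota, Eigenvalue spectral tails and localization properties of asymmetric networks, arXiv:2507.20225.

[9] J. Alt, R. Ducatez, and A. Knowles, Extremal eigenvalues of critical Erdős–Rényi graphs, Ann. Probab. **49**, 1347 (2021).

[10] S. Mohanty, R. O'Donnell, and P. Paredes, Explicit near-Ramanujan graphs of every degree, in Proc. 52nd ACM Symposium on Theory of Computing (2020).

[11] B. D. McKay, Subgraphs of random graphs with specified degrees, Congr. Numer. **33**, 213 (1981).

[12] Y. Watanabe and K. Fukumizu, Graph zeta function in the Bethe free energy and loopy belief propagation, Adv. Neural Inf. Process. Syst. **22** (2009).

[13] N. Anantharaman, Some relations between the spectra of simple and non-backtracking random walks, arXiv preprint (2017).

[14] C. Bordenave, A new proof of Friedman's second eigenvalue theorem and its extension to random lifts, Ann. Sci. Éc. Norm. Supér. **53**, 1393 (2020).

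[15] S. N. Chandler-Wilde, R. Chonchaiya, and M. Lindner, On the spectra and pseudospectra of a class of non-self-adjoint random matrices and operators, Oper. Matrices **7**, 739 (2013).

[16] H. Cartan, Sur les systèmes de fonctions holomorphes à variétés linéaires lacunaires et leurs applications, Ann. Sci. Éc. Norm. Supér. **45**, 255 (1928).

[17] A. Eremenko, A counterexample to Cartan's conjecture on holomorphic curves omitting hyperplanes, Proc. Am. Math. Soc. **124**, 3097 (1996).
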